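\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Saturated optimal designs for the Bradley--Terry model by sorting]
{Saturated optimal designs for the Bradley--Terry model: a short proof by sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 62K05; Secondary: 62R01, 05C05}

\begin{abstract}
Kahle, R\"ottger and Schwabe showed that the saturated designs which can be
locally $D$-optimal for the Bradley--Terry model are the equally weighted
paths, and they determined the optimality regions of these designs. Their
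proof is an induction whose base case is decided by computer algebra. We give
a short direct proof. Sorting the alternatives by preference shows that a
saturated optimal design must compare each alternative with the next one. As
by-products, we describe each region for $m$ alternatives by $m-2$ cubic
inequalities and give an explicit certificate that the claw is never optimal.

\vspace{5pt}
\noindent {\it Key words and phrases:}
paired comparisons, optimal design, spanning trees
\end{abstract}

\maketitle

\section{Introduction}

Suppose that $m$ alternatives are to be rated, and that each observation
reveals only the winner of a comparison between two of them. The standard
model for such data goes back to Zermelo \cite{Zer29} and to Bradley and Terry
\cite{BT52}. An experimental design prescribes how often each pair is
presented. Which design is best depends on the unknown parameters, so every
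design has a region of optimality in parameter space, possibly empty. At least
$m-1$ different pairs are needed to estimate the parameters, and designs that
use exactly this many are called saturated.

Gra{\ss}hoff and Schwabe \cite{GS08} solved the design problem for three
alternatives. For arbitrary $m$, Kahle, R\"ottger and Schwabe
\cite[Theorems~9 and~11]{KRS21} proved that a saturated design has a non-empty
region of $D$-optimality exactly when its pairs are equally weighted and form
a path, and they found inequalities defining the region. To exclude all other
trees, they show by a block matrix calculation that optimality survives the
deletion of a leaf. This reduces the question to the claw $K_{1,3}$, whose
system of polynomial inequalities is shown to be infeasible with
\textsc{Mathematica}. A second matrix calculation gives the regions. We know
of no other proof in the literature.

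In this paper we prove their theorem directly. The equivalence theorem says
that an equally weighted tree is optimal when no pair has smaller reciprocal
intensity than the sum of the reciprocal intensities along the route joining
it in the tree. Our contribution is to apply this condition to two neighbors
in the ranking of the alternatives. A single edge of their route then uses up
the whole bound, so the route has no other edge. This observation replaces the
induction, the symmetry reduction and the computer calculation, and it tells
which path occurs.

The tools are classical. Reading variances as electrical resistances is
standard for block designs \cite{BC11}, and resistances add along the routes
of a tree \cite{KR93}. For the Bradley--Terry model, R\"ottger, Kahle and
Schwabe \cite[Corollary~12]{RKS22} state the equivalence theorem as an
entrywise bound on the resistance matrix, and relate it to likelihood
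estimation for Gaussian models with a Laplacian precision matrix. Yang and
Mandal \cite{YM13} give an optimality criterion for saturated designs in
generalized linear models. Our Lemma~\ref{l:tree} is the form that such
criteria take on a tree. The sorting step adapts the cut argument for minimum
spanning trees \cite{Kru56,Pri57}. A path through sorted points also appears
in the one-sample likelihood problem of Truell et al.\ \cite{THSZU21}, where
squared differences take the place of reciprocal intensities.

Section~\ref{s:setup} fixes notation. Section~\ref{s:graphs} contains the
sorting argument, and Section~\ref{s:regions} deduces the main result,
Theorem~\ref{t:regions}. The by-products, Corollary~\ref{c:cubic} and the
certificate in Section~\ref{s:four}, are not needed for its proof.
Section~\ref{s:discussion} comments on the scope of the argument.

\section{General setup}\label{s:setup}

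Let $m\ge2$ and $[m]=\{1,\dots,m\}$. Alternative $i\in[m]$ has a preference
value $\pi_i=\exp(\beta_i)$ and wins against $j$ with probability
$\pi_i/(\pi_i+\pi_j)$. We normalize $\beta_m=0$, so that the parameter space
is $\RR^{m-1}$. Let $e_1,\dots,e_{m-1}$ be its standard basis and put $e_m=0$.
The comparison of $i$ with $j\ne i$ has \emph{regression vector}
$f(i,j)=e_i-e_j$ and \emph{intensity}
$\lambda_{ij}=\pi_i\pi_j/(\pi_i+\pi_j)^2$. We work with the reciprocal
\begin{equation}\label{eq:r}
r_{ij}=\frac{1}{\lambda_{ij}}
=2+\frac{\pi_i}{\pi_j}+\frac{\pi_j}{\pi_i}
=2+2\cosh(\beta_i-\beta_j),
\end{equation}
which is positive and increases with $|\beta_i-\beta_j|$.

A \emph{design} $\xi$ consists of weights $w_{ij}\ge0$ with sum one, indexed
by the unordered pairs $ij$ of distinct alternatives. Its \emph{information
matrix} is
\[
M(\xi,\beta)=\sum_{i<j}w_{ij}\lambda_{ij}f(i,j)f(i,j)^T .
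\]

\begin{defn}
A design is \emph{locally $D$-optimal} at $\beta$ if it maximizes
$\det M(\xi,\beta)$ among all designs. The set of such $\beta$ is its
\emph{optimality region}. The \emph{graph} of a design has vertex set $[m]$
and the pairs of positive weight as edges. The design is \emph{saturated} if
there are exactly $m-1$ edges.
\end{defn}

We use the equivalence theorem of \cite{KW60}, see also \cite{Sil80}. Its
standard proof is included for completeness.

\begin{thm}[Kiefer--Wolfowitz]\label{t:kw}
A design $\xi$ is locally $D$-optimal at $\beta$ exactly when
$M=M(\xi,\beta)$ is invertible and
\begin{equation}\label{eq:kw}
f(i,j)^TM^{-1}f(i,j)\le(m-1)\,r_{ij}\qquad\text{for all } i\ne j.
\end{equation}
\end{thm}

\begin{proof}
Designs that use all pairs have positive determinant, so we may assume that
$M$ is invertible. Condition \eqref{eq:kw} says that
$N=M^{-1/2}M(\xi',\beta)M^{-1/2}$ has trace at most $m-1$ for every
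design~$\xi'$. If so, then $\det N\le1$ by the AM--GM inequality for the
eigenvalues, and $\xi$ is optimal. If instead $\tr N>m-1$ for some $\xi'$,
then $\det((1-t)I+tN)=1+t(\tr N-m+1)+O(t^2)$ shows that $(1-t)\xi+t\xi'$ is
better than $\xi$ for small $t>0$.
\end{proof}

\section{Saturated designs and their graphs}\label{s:graphs}

For vertices $i\ne j$ of a tree $G$, the \emph{route} $G[i,j]$ is the set of
edges of the unique path from $i$ to $j$ in~$G$.

\begin{lemma}\label{l:tree}
A saturated design is locally $D$-optimal at $\beta$ if and only if its graph
$G$ is a tree, every edge has weight $1/(m-1)$, and
\begin{equation}\label{eq:route}
\sum_{ab\in G[i,j]}r_{ab}\le r_{ij}\qquad\text{for all } i\ne j.
\end{equation}
\end{lemma}

\begin{proof}
Write $M=F^TDF$, where the square matrix $F$ has one row $f(a,b)^T$ for each
edge $ab$ of $G$, and $D$ is diagonal with entries $w_{ab}/r_{ab}$. Regression
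vectors telescope: they sum to zero around a cycle, and to $f(i,j)$ along a
path from $i$ to $j$. Thus a cycle makes $M$ singular, and we may assume that
$G$ has none. Having $m-1$ edges, $G$ is then a tree on $[m]$, and
$f(i,j)=F^Ts$ for a vector $s$ with entries $\pm1$ on $G[i,j]$ and $0$
elsewhere. In particular, the range of $F^T$ contains every $e_i=f(i,m)$, so
$F$ is invertible, and
\[
f(i,j)^TM^{-1}f(i,j)=s^TD^{-1}s=\sum_{ab\in G[i,j]}\frac{r_{ab}}{w_{ab}}.
\]
For an edge $ij$ of $G$, condition \eqref{eq:kw} now reads
$w_{ij}\ge1/(m-1)$. The $m-1$ weights sum to one, so this forces them all to
equal $1/(m-1)$. With these weights, \eqref{eq:kw} is \eqref{eq:route}.
\end{proof}

For a permutation $\sigma\in S_m$, let $\xi_\sigma$ be the design with weight
$1/(m-1)$ on each edge of the path $\sigma(1),\sigma(2),\dots,\sigma(m)$.

\begin{thm}\label{t:path}
Let $\xi$ be saturated and locally $D$-optimal at $\beta$, and choose
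$\sigma\in S_m$ with $\beta_{\sigma(1)}\le\dots\le\beta_{\sigma(m)}$. Then
$\xi=\xi_\sigma$. In particular, the graph of $\xi$ is a path.
\end{thm}

\begin{proof}
By Lemma~\ref{l:tree}, $\xi$ has equal weights on a tree $G$. Fix $k<m$ and
put $i=\sigma(k)$ and $j=\sigma(k+1)$. The route from $i$ to $j$ must leave
the set $\{\sigma(1),\dots,\sigma(k)\}$, so it contains an edge $ab$ with
\[
\beta_a\le\beta_i\le\beta_j\le\beta_b .
\]
Then $r_{ab}\ge r_{ij}$ by \eqref{eq:r}. All summands in \eqref{eq:route} are
positive, so the route has no further edge, which means that $ij$ is an edge
of $G$. As $k$ runs from $1$ to $m-1$, this accounts for all edges of $G$.
\end{proof}

\section{Optimality regions of path designs}\label{s:regions}

The group $S_m$ acts on the parameter space by relabeling the alternatives and
restoring the normalization, that is,
$(\sigma\beta)_{\sigma(i)}=\beta_i-\beta_{\sigma^{-1}(m)}$. The following is
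the main theorem of \cite{KRS21}, namely Theorem~11 there together with the
non-emptiness statement of Lemma~10.

\begin{thm}[Kahle--R\"ottger--Schwabe]\label{t:regions}
The saturated designs with a non-empty optimality region are exactly the path
designs $\xi_\sigma$, $\sigma\in S_m$. The region of $\xi_\sigma$ is given by
\begin{equation}\label{eq:region}
\lambda_{\sigma(i)\sigma(j)}\sum_{k=i}^{j-1}
\frac{1}{\lambda_{\sigma(k)\sigma(k+1)}}\le1,\qquad 1\le i<j\le m,
\end{equation}
and it is the image under $\sigma$ of the region of the path $1,2,\dots,m$.
\end{thm}

\begin{proof}
Theorem~\ref{t:path} excludes all other saturated designs. For $\xi_\sigma$,
the criterion \eqref{eq:route} is \eqref{eq:region}. The last claim follows
from $\lambda_{\sigma(i)\sigma(j)}(\sigma\beta)=\lambda_{ij}(\beta)$. To see
that the region is not empty, take $\pi_{\sigma(k)}$ proportional to $4^k$ and
put $d=j-i$. The left side of \eqref{eq:region} equals $1$ for $d=1$. For
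$d\ge2$ it is, by \eqref{eq:r}, less than $4^{-d}\cdot\frac{25}{4}d\le
\frac{25}{32}$.
\end{proof}

Only the inequalities with $j=i+2$ are needed in \eqref{eq:region}. To write
them as polynomials, put
\[
h(x,y,z)=(x+z)(x-y)(y-z)-4xyz .
\]
Since $h(x,y,z)=y(x+z)^2-z(x+y)^2-x(y+z)^2$, we have
\begin{equation}\label{eq:h}
h(\pi_a,\pi_b,\pi_c)=\pi_a\pi_b\pi_c\,(r_{ac}-r_{ab}-r_{bc}).
\end{equation}

\begin{cor}\label{c:cubic}
The optimality region of $\xi_\sigma$ is given by the $m-2$ inequalities
\[
h(\pi_{\sigma(k-1)},\pi_{\sigma(k)},\pi_{\sigma(k+1)})\ge0,\qquad 1<k<m.
\]
\end{cor}

\begin{proof}
By Theorem~\ref{t:regions} and the homogeneity of $h$, we may take $\sigma$ to
be the identity. By \eqref{eq:h}, the stated inequalities are the cases
$j=i+2$ of \eqref{eq:region}. Suppose that they hold. Then
$(\pi_{k-1}-\pi_k)(\pi_k-\pi_{k+1})>0$ for $1<k<m$, so the sequence
$\beta_1,\dots,\beta_m$ is monotone. Replacing $\beta$ by $-\beta$ changes no
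$r_{ij}$, so we may assume that it increases. For $i<k<m$ we obtain
\[
r_{i,k+1}-r_{ik}\ \ge\ r_{k-1,k+1}-r_{k-1,k}\ \ge\ r_{k,k+1}.
\]
The second inequality is the hypothesis. The first compares the increments of
the convex function $2\cosh$ over two intervals of length
$\beta_{k+1}-\beta_k$, with left endpoints
$\beta_k-\beta_i\ge\beta_k-\beta_{k-1}$. Summing over $i<k<j$ gives
$r_{ij}\ge\sum_{k=i}^{j-1}r_{k,k+1}$, which is \eqref{eq:region}.
\end{proof}

\section{An explicit certificate for four alternatives}\label{s:four}

Let $m=4$ and consider the equally weighted claw with edges $12$, $13$, $14$.
By Lemma~\ref{l:tree} and \eqref{eq:h}, its optimality region is given by
$h(\pi_a,\pi_1,\pi_b)\ge0$ for $2\le a<b\le4$. This is the system that is
decided by computer in \cite[Section~5.1.2]{KRS21}, where the authors ask for
a short certificate of its infeasibility. The definition of $h$ gives
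\[
h(\pi_a,\pi_1,\pi_b)+4\pi_1\pi_a\pi_b=-(\pi_a+\pi_b)(\pi_a-\pi_1)(\pi_b-\pi_1),
\]
and the product of these three identities is such a certificate:
\[
\prod_{2\le a<b\le4}\bigl(h(\pi_a,\pi_1,\pi_b)+4\pi_1\pi_a\pi_b\bigr)
=-\prod_{2\le a<b\le4}(\pi_a+\pi_b)\ \prod_{a=2}^{4}(\pi_a-\pi_1)^2 .
\]
At a solution with all $\pi_i>0$, the left side would be positive and the
right side would not.

\section{Discussion}\label{s:discussion}

For a given guess of the parameters, Theorem~\ref{t:path} leaves a single
candidate among the saturated designs, and it is found by sorting.
Corollary~\ref{c:cubic} then decides its optimality by one test for each
triple of consecutive alternatives.

The proofs of Lemma~\ref{l:tree} and Theorem~\ref{t:path} use only that the
intensity is a positive, non-increasing function of $|\beta_i-\beta_j|$. Both
results, and with them the description \eqref{eq:region}, therefore hold for
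every paired comparison model with the same regression vectors and an
intensity of this kind. In the proof of Theorem~\ref{t:regions}, the logistic
formula is needed only to exhibit a point of each region. Saturation, on the
other hand, is essential to our argument, which relies on unique routes. For
unsaturated designs we refer to \cite[Section~5.2]{KRS21} and \cite{RKS22}.

\end{document}
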